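# On the entropy of sweep directions and the convergence of the modulus-based Gauss-Seidel iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step modulus-based Gauss-Seidel method for the linear complementarity problem alternates forward and backward sweeps. In this paper, we replace the alternation by an arbitrary sequence of directions fixed in advance. For the parameter matrix $\Omega=\operatorname{diag}(A)$, we study the worst asymptotic convergence factor per sweep over the $H_+$-matrices of all orders whose Jacobi radius is less than a given $r\in(0,1)$. We prove that this factor is smaller than the Jacobi value $r$ if and only if the sequence has positive entropy. Its infimum over the sequences of entropy at most $\eta$ is exactly $\max\{re^{-\eta},3r/(4-r)\}$. Moreover, the value $3r/(4-r)$ is attained precisely by the sequences that have the block frequencies of one explicit Markov chain. The same results hold for the projected Gauss-Seidel method, with $r/(2-r)$ in place of $3r/(4-r)$.

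**Keywords:** linear complementarity problem, two-step modulus-based iteration method, $H_+$-matrix, convergence factor, entropy

**MSC 2020:** 90C33, 65F10, 94A17

## 1 Introduction

For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(A,q)$ asks for a vector $z\in R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

Its theory and applications are described in [1].

Bai [2] introduced the modulus-based matrix splitting iteration methods for (1). Zhang [3] proposed their two-step version, whose standard instances perform a forward sweep and then a backward sweep. Its convergence for $H_+$-matrices was studied further in [4,5] and by Fang, Fu and Gu [6]. The last authors bound the error by a product of two nonnegative matrices, and they tabulate the spectral radius of this product next to the Jacobi radius of $A$. They single out the two-step modulus-based Gauss-Seidel (MBGS) method with $\Omega=\operatorname{diag}(A)$ as the best case in their experiments. For one-step methods, the choice of parameters is analyzed in [7,8], and recent results on the related projected Gauss-Seidel (PGS) method can be found in [9].

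In these works the sweep direction changes either never or every time. We regard the sequence of directions, which we call the *schedule*, as one more parameter, and ask: which schedules are guaranteed to be faster than the Jacobi method, and what determines the gain? Let $R(\sigma,r)$ be the worst asymptotic factor per sweep of MBGS with $\Omega=\operatorname{diag}(A)$ and a fixed schedule $\sigma$, over the $H_+$-matrices of all orders with Jacobi radius less than $r$. The answer is given by the entropy $h(\sigma)$ of the block frequencies of $\sigma$.

(i) $R(\sigma,r)<r$ if and only if $h(\sigma)>0$ (Theorem 3.1.1). In particular, the two-step method gains nothing in the worst case.

(ii) The infimum of $R(\sigma,r)$ under the constraint $h(\sigma)\le\eta$ is $\max\{re^{-\eta},3r/(4-r)\}$ (Theorem 3.2.1).

(iii) $R(\sigma,r)=3r/(4-r)$ if and only if $\sigma$ has the block frequencies of the Markov chain that reverses direction with probability $2(1-r)/(4-r)$ (Theorem 3.3.1).

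The classical comparison of Gauss-Seidel with Jacobi is the Stein-Rosenberg theorem [10], which gives no gain that is uniform in the matrix. Random reordering is studied for positive semidefinite systems in [11,12], and random relaxation of single components for $H$-matrices in [13]. In [14], a random ordering accelerates the forward and backward passes of the Bellman-Ford algorithm. These papers analyze particular random rules. We know of no earlier result that relates the convergence factor of an arbitrary schedule to its entropy.

Three ideas are borrowed from information theory. The quantity $h(\sigma)$ is a block-entropy form of the finite-state dimension [15,16]. The matrices in our lower bounds imitate a finite-state gambler who bets on the next direction, as in [17,18]. The reduction of entropy in Lemma 3.2.2 uses the sampling argument of Newman [19]. No theorem from these sources is needed in the proofs.

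## 2 Preliminaries

Inequalities and absolute values are taken entrywise. We write $\mathbf 1$ for the vector of ones and $e_i$ for the $i$th unit vector. Let $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular. The comparison matrix is $\langle A\rangle=|D|-|L|-|U|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. In this case (1) has a unique solution $z^*$ for every $q$ [1].

We identify the signs $\pm$ with the numbers $\pm1$ and put

$$T_+=L,\qquad T_-=U,\qquad B_\pm=D^{-1}|T_\pm|,\qquad B=B_++B_-.$$

We call $\rho(B)$ the *Jacobi radius* of $A$. A matrix with positive diagonal is an $H_+$-matrix exactly when $\rho(B)<1$. Throughout, $0<r<1$, and $\mathcal H_r$ is the set of $H_+$-matrices of all orders with $\rho(B)<r$.

A *word* is a finite sequence of signs. Its length is $|w|$, the empty word is $\emptyset$, and $ws$ is the word $w$ followed by the sign $s$. For any indexed family of matrices $G_s$, we write $G_w=G_{w_\ell}\cdots G_{w_1}$, where $\ell=|w|$.

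### 2.1 The iteration methods with a prescribed schedule

A *schedule* is an infinite sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of signs. Consider the accelerated overrelaxation splittings $M_s=(D-\beta_sT_s)/\alpha_s$, $N_s=M_s-A$, and a diagonal matrix $\Omega$, in the parameter range

$$0\le\beta_s\le\alpha_s\le1,\qquad\alpha_s\ne0,\qquad\Omega\ge D\tag{2}$$

of [6, Theorem 3.2.4]. The modulus-based accelerated overrelaxation (MBAOR) method with schedule $\sigma$ is

$$(M_{\sigma_k}+\Omega)x^{(k)}=N_{\sigma_k}x^{(k-1)}+(\Omega-A)|x^{(k-1)}|-q,\qquad z^{(k)}=|x^{(k)}|+x^{(k)}.\tag{3}$$

The schedule $(+,-,+,-,\dots)$ gives the two-step method. From now on, MBGS means the case $\alpha_s=\beta_s=1$, $\Omega=D$. The PGS method with schedule $\sigma$ is

$$Dz^{(k)}=\max\{0,\ T_{\sigma_k}z^{(k)}+T_{-\sigma_k}z^{(k-1)}-q\}.\tag{4}$$

For each of these methods, define

$$R(\sigma,A)=\sup\ \limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k},\qquad R(\sigma,r)=\sup_{A\in\mathcal H_r}R(\sigma,A),$$

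where the first supremum is over all $q$ and all initial vectors.

As in [6], we associate with (3) the nonnegative matrices

$$\mathcal L_s=(\langle M_s\rangle+\Omega)^{-1}(|N_s|+|\Omega-A|).$$

With (4) we associate $\mathcal L_s=(I-B_s)^{-1}B_{-s}$. The two Gauss-Seidel methods are then covered by one formula,

$$\mathcal L_s=(I-bB_s)^{-1}(B-bB_s),\qquad b=\tfrac12\ \text{for MBGS},\qquad b=1\ \text{for PGS}.\tag{5}$$

**Lemma 2.1.1.** *Let $A$ be an $H_+$-matrix. For (3) under condition (2), and for (4),*

$$R(\sigma,A)\le\limsup_{k\to\infty}\|\mathcal L_{\sigma_k}\cdots\mathcal L_{\sigma_1}\|^{1/k}=R(\sigma,\langle A\rangle).$$

**Proof.** The vector $x^*=\frac12(z^*-\Omega^{-1}(Az^*+q))$ is fixed by both sweeps of (3), and $z^*=|x^*|+x^*$. Subtract the fixed-point equation from (3) and use $|(M_s+\Omega)^{-1}|\le(\langle M_s\rangle+\Omega)^{-1}$. This gives

$$|x^{(k)}-x^*|\le\mathcal L_{\sigma_k}|x^{(k-1)}-x^*|,\qquad|z^{(k)}-z^*|\le2|x^{(k)}-x^*|.$$

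For (4), the nonexpansiveness of $\max\{0,\cdot\}$ gives $|z^{(k)}-z^*|\le\mathcal L_{\sigma_k}|z^{(k-1)}-z^*|$. The inequality follows.

Replacing $A$ by $\langle A\rangle$ leaves $\mathcal L_\pm$ unchanged and makes $T_s$, $N_s$ and $\Omega-A$ nonnegative. Take $q=0$, so that $z^*=0$, and start from $\mathbf 1$. The $k$th iterate is then $\mathcal L_{\sigma_k}\cdots\mathcal L_{\sigma_1}\mathbf 1$, with $z^{(k)}=2x^{(k)}$ in (3). This proves the equality. $\square$

The modulus-based Jacobi method ($\alpha_s=1$, $\beta_s=0$, $\Omega=D$) has $\mathcal L_s=B$, so its worst factor on $\mathcal H_r$ is $r$. The next lemma is a monotonicity argument of the usual kind for regular splittings. It shows that our lower bounds for MBGS hold throughout the range (2).

**Lemma 2.1.2.** *For every schedule $\sigma$ and every $H_+$-matrix $A$, the MBGS method minimizes $R(\sigma,\langle A\rangle)$ among the methods (3) that satisfy (2).*

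**Proof.** Assume $A=\langle A\rangle$. For MBGS we have $\mathcal L_s=P_s^{-1}Q_s$ with $P_s=2D-T_s$ and $Q_s=P_s-2A\ge0$. For general parameters, $\mathcal L_s=(P_s+E_s)^{-1}(Q_s+E_s)$, where

$$E_s=\Omega-D+(1/\alpha_s-1)D+(1-\beta_s/\alpha_s)T_s\ge0.$$

Let $y^{(k)}$ be the MBGS iterates for $q=0$ and $y^{(0)}=A^{-1}\mathbf 1>0$. With $s=\sigma_k$,

$$P_s(y^{(k-1)}-y^{(k)})=2Ay^{(k-1)},\qquad Q_s(y^{(k-1)}-y^{(k)})=2Ay^{(k)}.$$

By induction, $y^{(k)}\le y^{(k-1)}$ and $Ay^{(k)}\ge0$. Hence $(P_s+E_s)y^{(k)}\le(Q_s+E_s)y^{(k-1)}$. Since $(P_s+E_s)^{-1}\ge0$, we get $0\le y^{(k)}\le\mathcal L_{\sigma_k}\cdots\mathcal L_{\sigma_1}y^{(0)}$ for all parameters in (2). Now apply Lemma 2.1.1. $\square$

### 2.2 The entropy of a schedule

Let $\mu_{k,K}$ be the distribution of the block $(\sigma_{j+1},\dots,\sigma_{j+K})$ when $j$ is uniform on $\{0,\dots,k-1\}$. We write $\mu(f)$ for the mean of a function $f$ under a distribution $\mu$, and $\operatorname{Ent}(\mu)=-\sum_\tau\mu(\tau)\ln\mu(\tau)$.

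**Definition 2.2.1.** The *entropy* of $\sigma$ is

$$h(\sigma)=\liminf_{K\to\infty}h_K,\qquad\text{where}\quad h_K=\frac1K\liminf_{k\to\infty}\operatorname{Ent}(\mu_{k,K}).$$

Periodic, Sturmian and Thue-Morse sequences have entropy zero, because they contain only $O(K)$ different blocks of length $K$. The entropy is also zero if the frequency of reversals tends to $0$ or to $1$.

For $0<p<1$, the *$p$-chain* is the Markov chain that starts with a uniformly distributed sign and changes sign with probability $p$ at each step. A schedule is *$p$-typical* if, for every $K$, the distributions $\mu_{k,K}$ converge to the law of the first $K$ terms of the $p$-chain. By the ergodic theorem, almost every path of the chain is $p$-typical. A $p$-typical schedule has entropy

$$\operatorname{ent}(p)=-p\ln p-(1-p)\ln(1-p).$$

The notation $\mu_{k,K}$ makes sense for a sequence over any finite alphabet, and we state the next lemma in that generality.

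**Lemma 2.2.1.** *Let $(i_k)$ be a sequence over a finite alphabet, and let $G_i$ be square matrices of the same order. Suppose that $\phi(\tau)>0$ and $\|G_\tau\|\le\phi(\tau)$, in an operator norm, for all blocks $\tau$ of length $K$. Then*

$$K\limsup_{k\to\infty}\frac1k\ln\|G_{i_k}\cdots G_{i_1}\|\le\limsup_{k\to\infty}\mu_{k,K}(\ln\phi).$$

**Proof.** Fix a residue class modulo $K$. The blocks $(i_{j+1},\dots,i_{j+K})$ with $0\le j<k$ and $j$ in this class partition $(i_1,\dots,i_{k+K-1})$, apart from two end pieces of length less than $K$. So $\ln\|G_{i_{k+K-1}}\cdots G_{i_1}\|$ is at most the sum of $\ln\phi$ over these blocks, plus a constant. Add the $K$ inequalities and divide by $k$. $\square$

## 3 Main results

This section treats MBGS and PGS together, by means of (5). We put

$$\lambda=\frac{(2-b)r}{2-br},\qquad g=1-b+br,\qquad t=\frac{br}2.$$

Thus $\lambda=3r/(4-r)$ for MBGS and $\lambda=r/(2-r)$ for PGS. In both cases $0<\lambda<r$, $0<g<1$ and $0<t<\frac12$.

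If $\rho(B)<r$, then $v=(rI-B)^{-1}\mathbf 1$ is positive and $Bv\le rv$, and the same holds for $B^T$. A positive diagonal similarity acts on $B_\pm$ and $\mathcal L_\pm$ simultaneously. When bounding $R(\sigma,A)$ from above, we may therefore assume either $B\mathbf 1\le r\mathbf 1$ or $\mathbf 1^TB\le r\mathbf 1^T$, as we choose.

### 3.1 The schedules that are faster than the Jacobi method

We first write a product of the matrices (5) as an expectation. Let $Y$ be a random word whose length equals $\ell\ge1$ with probability $(1-t)t^{\ell-1}$. Its first letter is independent of the length, and equals $-$ with probability $1/(2-b)$ and $+$ otherwise. All its other letters are $+$. Let $sY$ denote $Y$ with every letter multiplied by $s$. Then

$$\mathbb E\big[(2/r)^{|Y|}B_{sY}\big]=\frac{2(1-t)}{r(2-b)}\sum_{\ell\ge1}(bB_s)^{\ell-1}\big((1-b)B_s+B_{-s}\big)=\lambda^{-1}\mathcal L_s.$$

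For a word $\tau$ of length $K$, let $W_\tau$ be the concatenation of the *pieces* $\tau_1Y_1,\dots,\tau_KY_K$, where the $Y_i$ are independent copies of $Y$. By independence,

$$\mathcal L_\tau=\lambda^K\,\mathbb E\big[(2/r)^{|W_\tau|}B_{W_\tau}\big],\qquad\mathbb E|W_\tau|=\frac K{1-t}\le2K.\tag{6}$$

We call a positive function $\nu$ on words a *weight* if $\nu(\emptyset)=1$ and $\nu(w)=\nu(w+)+\nu(w-)$ for all $w$. Define

$$Z_\nu(\tau)=\lambda^{|\tau|}\,\mathbb E\left[\frac{2^{|W_\tau|}\,\nu(W_\tau)}{(|W_\tau|+2)^2}\right].\tag{7}$$

This number is positive, and it is finite because $2t<1$. The next lemma turns each weight into a test matrix.

**Lemma 3.1.1.** *For every schedule $\sigma$, every weight $\nu$ and every $K\ge1$,*

$$(K+1)\ln R(\sigma,r)\ge\limsup_{k\to\infty}\mu_{k,K}(\ln Z_\nu)+\ln\frac{br^2}4.$$

**Proof.** Let $d$ be a large integer. As indices we use the words of length at most $d$ and two further symbols $o_+,o_-$. Assign to $w$ the number $\sum_jw_j2^{-j}\in(-1,1)$, and to $o_\pm$ the number $\pm1$. These numbers are distinct, and we arrange the indices in their increasing order. Define the nonzero entries of $B$, with the row index written first, by

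$$B(ws,w)=r\,\frac{|w|+1}{|w|+2}\,\frac{\nu(ws)}{\nu(w)}\quad(|w|<d),\qquad B(o_s,w)=\frac r{2(|w|+2)},\qquad B(\emptyset,o_s)=r.$$

This matrix is irreducible and has zero diagonal. Its column sums equal $r$, except in the columns with $|w|=d$, where they are smaller. Hence $\rho(B)<r$, and $A=I-B$ is an $M$-matrix in $\mathcal H_r$.

By the choice of the order, the entries $B(ws,w)$, $B(o_s,w)$ and $B(\emptyset,o_{-s})$ belong to $B_s$. Also, $\mathcal L_s\ge bB_sB_{-s}$ by (5). For $|w|\le d$ and both signs $s$, it follows that

$$B_w(w,\emptyset)\ge\frac{r^{|w|}\nu(w)}{|w|+1},\qquad\mathcal L_s(\emptyset,w)\ge\frac{br^2}{2(|w|+2)}.$$

Choose $d$ so large that, for every $\tau$ with $|\tau|\le K$, the event $|W_\tau|\le d$ carries at least half of the expectation in (7). Then (6) yields

$$\mathcal L_{\tau s}(\emptyset,\emptyset)\ge\frac{br^2}4Z_\nu(\tau)>0\qquad(0\le|\tau|\le K,\ s=\pm).\tag{8}$$

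Fix a residue class modulo $K+1$. The blocks $(\sigma_{j+1},\dots,\sigma_{j+K+1})$ with $0\le j<k$ and $j$ in this class partition $(\sigma_1,\dots,\sigma_{k+K})$, apart from two end pieces of length at most $K$. A diagonal entry of a product of nonnegative matrices is at least the product of the corresponding diagonal entries. Apply (8) to all the pieces, take logarithms and add over the $K+1$ classes. We obtain

$$(K+1)\ln\big(\mathcal L_{\sigma_{k+K}}\cdots\mathcal L_{\sigma_1}\big)(\emptyset,\emptyset)\ge k\,\mu_{k,K}(\ln Z_\nu)+k\ln\frac{br^2}4-O(1).$$

The conclusion follows from Lemma 2.1.1. $\square$

**Theorem 3.1.1.** *For MBGS and PGS, every schedule $\sigma$ and every real $\gamma\ge1$ satisfy*

$$\max\{\lambda,\ re^{-h(\sigma)}\}\le R(\sigma,r)\le r\big((1+g^\gamma)e^{-h(\sigma)}\big)^{1/\gamma}.\tag{9}$$

*In particular, $R(\sigma,r)=r$ if $h(\sigma)=0$, and $R(\sigma,r)<r$ if $h(\sigma)>0$.*

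**Proof.** *The lower bounds.* For $\nu(w)=2^{-|w|}$ and $|\tau|=K$, Jensen's inequality gives $Z_\nu(\tau)\ge\lambda^K(2K+2)^{-2}$. Letting $K\to\infty$ in Lemma 3.1.1, we get $R(\sigma,r)\ge\lambda$.

Next fix $K$. Along a suitable sequence of values of $k$, the distributions $\mu_{k,K}$ converge to a distribution $\mu$ with $\operatorname{Ent}(\mu)=Kh_K$. Take a weight with

$$\nu(-\tau)=\tfrac12\mu(\tau)+2^{-K-1}\qquad(|\tau|=K).$$

The event $W_\tau=-\tau$ has probability $((1-t)/(2-b))^K=(r/(2\lambda))^K$. Thus $Z_\nu(\tau)\ge r^K\nu(-\tau)(K+2)^{-2}$, and

$$\limsup_{k\to\infty}\mu_{k,K}(\ln Z_\nu)\ge\mu(\ln Z_\nu)\ge K\ln r-Kh_K-\ln\big(2(K+2)^2\big).$$

Apply Lemma 3.1.1 and let $K\to\infty$ with $h_K\to h(\sigma)$. This gives $R(\sigma,r)\ge re^{-h(\sigma)}$.

*The upper bound.* Let $A\in\mathcal H_r$ have order $n$, and assume $B\mathbf 1\le r\mathbf 1$. Since $(B-bB_s)\mathbf 1\le r(I-bB_s)\mathbf 1$, we have

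$$\mathcal L_s\mathbf 1\le r\mathbf 1.\tag{10}$$

The identity $\mathcal L_s=B-bB_s+bB_s\mathcal L_s$ now gives $\mathcal L_s\mathbf 1\le B_{-s}\mathbf 1+gB_s\mathbf 1$. So, for each index $i$,

$$\big((\mathcal L_+\mathbf 1)_i,\ (\mathcal L_-\mathbf 1)_i\big)\le(B_-\mathbf 1)_i\,(1,g)+(B_+\mathbf 1)_i\,(g,1).$$

The $\ell^\gamma$-norm of this pair is therefore at most $\Gamma=r(1+g^\gamma)^{1/\gamma}$.

Define a vector $\Phi_K\ge0$ by $(\Phi_K)_i^\gamma=\sum_{|\tau|=K}(\mathcal L_\tau\mathbf 1)_i^\gamma$. Minkowski's inequality gives

$$(\Phi_{K+1})_i^\gamma\le\sum_{s=\pm}(\mathcal L_s\Phi_K)_i^\gamma.$$

By induction $\Phi_K\le\Gamma^K\mathbf 1$, and hence $\sum_{|\tau|=K}\|\mathcal L_\tau\|_\infty^\gamma\le n\Gamma^{\gamma K}$. Choose positive numbers $\phi(\tau)\ge\|\mathcal L_\tau\|_\infty$ with $\sum_\tau\phi(\tau)^\gamma\le(n+1)\Gamma^{\gamma K}$. By concavity of the logarithm, every distribution $\mu$ on the words of length $K$ satisfies

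$$\gamma\,\mu(\ln\phi)+\operatorname{Ent}(\mu)\le\ln\sum_\tau\phi(\tau)^\gamma.$$

Lemmas 2.1.1 and 2.2.1 then give

$$\gamma K\ln R(\sigma,A)\le\ln(n+1)+\gamma K\ln\Gamma-Kh_K.$$

Dividing by $K$ and letting $K\to\infty$ removes the dependence on $n$ and proves (9).

If $h(\sigma)=0$, let $\gamma\to\infty$ in (9). If $h(\sigma)>0$, take $\gamma$ so large that $1+g^\gamma<e^{h(\sigma)}$. $\square$

### 3.2 The best convergence factor for a given entropy

We now show that the lower bound in (9) is the exact trade-off between entropy and speed. Put

$$p_*=\frac{1-\lambda}2=\frac{1-r}{2-br}.$$

**Lemma 3.2.1.** *Let $\mathbf 1^TB\le r\mathbf 1^T$, and let $\tau$ consist of the first $K\ge1$ terms of the $p_*$-chain. Then*

$$\mathbf 1^T\,\mathbb E\mathcal L_\tau\le C\lambda^K\mathbf 1^T,\qquad C=\frac1{1-br}.$$

**Proof.** Write $P_s=I-bB_s$ and $Q_s=B-bB_s$. Given $\tau_1,\dots,\tau_j$ with $\tau_j=s$, the conditional mean of $Q_{\tau_{j+1}}$ is

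$$\lambda Q_s+(1-\lambda)\Big(1-\frac b2\Big)B=\lambda P_s+\frac\lambda r(B-rI),$$

where we used $1-b/2+\lambda b/2=\lambda/r$. Consider the row vectors $V_j=\mathbf 1^TP_{\tau_j}\mathcal L_{\tau_j}\cdots\mathcal L_{\tau_1}$. Since

$$V_{j+1}=\mathbf 1^TQ_{\tau_{j+1}}\mathcal L_{\tau_j}\cdots\mathcal L_{\tau_1}$$

and $\mathbf 1^T(B-rI)\le0$, we get $\mathbb EV_{j+1}\le\lambda\,\mathbb EV_j$. Moreover, $\mathbb EV_1=(1-b/2)\mathbf 1^TB\le\lambda\mathbf 1^T$. It remains to note that $\mathbf 1^TP_s\ge(1-br)\mathbf 1^T$. $\square$

The next lemma replaces the chain by a list of words of any prescribed size. One list works for all matrices of all orders.

**Lemma 3.2.2.** *There is a positive integer $c$, depending only on $b$ and $r$, with the following property. For all positive integers $K$ and $J$, there are words $\tau^1,\dots,\tau^J$ of length $K$ such that*

$$\Big\|\frac1J\sum_{j=1}^J\mathcal L_{\tau^j}\Big\|_1\le\Theta,\qquad\Theta=(2C+1)\lambda^K+cK(cK+1)\frac{r^K}J,\tag{11}$$

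*for every nonnegative $B$ with zero diagonal and $\mathbf 1^TB\le r\mathbf 1^T$.*

**Proof.** Choose $y$ with $2<y<1/t$, and then $c$ with $(2/y)^c\,\mathbb Ey^{|Y|}\le1$. Put $d=cK$. For $|\tau|=K$,

$$\mathbb E\big[2^{|W_\tau|};\ |W_\tau|>d\big]\le(2/y)^d\big(\mathbb Ey^{|Y|}\big)^K\le1.\tag{12}$$

For a word $u$ of length $d$, define

$$\zeta(\tau,u)=\lambda^K\,\mathbb E\big[2^{|W_\tau|};\ W_\tau\text{ is a prefix of }u\big].$$

Consider the matrix indexed by the $d+1$ prefixes of $u$, ordered as in Lemma 3.1.1, whose only nonzero entries are $B(ws,w)=r$. By (6), $\zeta(\tau,u)$ is the sum of the entries in column $\emptyset$ of $\mathcal L_\tau$ for this matrix. Both the row sums and the column sums of this $B$ are at most $r$. Hence (10) gives $\zeta(\tau,u)\le(d+1)r^K$, and Lemma 3.2.1 shows that the mean of $\zeta(\tau,u)$ under the $p_*$-chain is at most $C\lambda^K$.

Draw $\tau^1,\dots,\tau^J$ independently from the $p_*$-chain, and put

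$$X_j=\frac{\zeta(\tau^j,u)}{(d+1)r^K}\in[0,1].$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{X_j}\le e^{2\mathbb EX_j}$. By Markov's inequality, the event $\sum_jX_j\ge2J\,\mathbb EX_1+d$ has probability at most $e^{-d}$. There are only $2^d<e^d$ words $u$. So some choice of the $\tau^j$ satisfies

$$\frac1J\sum_{j=1}^J\zeta(\tau^j,u)\le2C\lambda^K+d(d+1)\frac{r^K}J\qquad\text{for all }u.\tag{13}$$

Now let $B$ be any matrix as in the statement, and fix a column $i$. The function $\nu_i(w)=r^{-|w|}\mathbf 1^TB_we_i$ satisfies

$$\nu_i(\emptyset)=1,\qquad\nu_i(w+)+\nu_i(w-)\le\nu_i(w).$$

In particular $\nu_i\le1$. By increasing its values, one length after another, we can turn these inequalities into equalities. Thus there is a probability distribution $\pi$ on the words of length $d$ such that $\nu_i(w)\le\pi\{u:w\text{ is a prefix of }u\}$ whenever $|w|\le d$. From (6) and (12),

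$$\mathbf 1^T\mathcal L_\tau e_i=\lambda^K\,\mathbb E\big[2^{|W_\tau|}\nu_i(W_\tau)\big]\le\sum_u\pi(u)\zeta(\tau,u)+\lambda^K.$$

Averaging over $\tau=\tau^1,\dots,\tau^J$ and using (13), we obtain (11). $\square$

**Theorem 3.2.1.** *For MBGS and PGS, and for every $\eta\ge0$,*

$$\inf\{R(\sigma,r):\ h(\sigma)\le\eta\}=\max\{re^{-\eta},\ \lambda\}.\tag{14}$$

*For MBAOR, the infimum over these schedules and over all parameters satisfying (2) is $\max\{re^{-\eta},3r/(4-r)\}$.*

**Proof.** By Theorem 3.1.1, the left side of (14) is at least the right side. For the converse, fix $K$, put $J=\lfloor e^{\eta K}\rfloor$, and take the words given by Lemma 3.2.2. Let $(i_k)$ be a sequence over $\{1,\dots,J\}$ in which, for every $m$, each block of length $m$ has limiting frequency $J^{-m}$. Almost every sequence of independent uniform letters has this property. Let $\sigma$ be the concatenation $\tau^{i_1}\tau^{i_2}\cdots$.

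A block of $\sigma$ of length $m$ is determined by its starting position modulo $K$ and by at most $m/K+2$ of the letters $i_k$. There are at most $KJ^{m/K+2}$ such blocks, so

$$h(\sigma)\le K^{-1}\ln J\le\eta.$$

Let $A\in\mathcal H_r$ have order $n$, assume $\mathbf 1^TB\le r\mathbf 1^T$, and put $G_j=\mathcal L_{\tau^j}$. For a uniformly distributed $v\in\{1,\dots,J\}^m$, inequality (11) gives

$$\mathbb E\|G_v\|_1\le\mathbf 1^T(\mathbb EG_v)\mathbf 1\le n\Theta^m.$$

Apply Lemma 2.2.1 to $(i_k)$ with $\phi(v)=\|G_v\|_1+\Theta^m$. Each factor $G_j$ represents $K$ sweeps, and an incomplete last word contributes only a bounded factor. By Lemma 2.1.1 and Jensen's inequality,

$$mK\ln R(\sigma,A)\le\mathbb E\ln\phi(v)\le\ln\big((n+1)\Theta^m\big).$$

Letting $m\to\infty$, we get $R(\sigma,r)\le\Theta^{1/K}$. Since $J\ge e^{\eta K}/2$, the number $\Theta^{1/K}$ tends to $\max\{\lambda,re^{-\eta}\}$ as $K\to\infty$. This proves (14). The last assertion follows from Lemmas 2.1.1 and 2.1.2. $\square$

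### 3.3 The optimal schedules

By Theorem 3.2.1, the value $\lambda$ can be approached as soon as the entropy $\ln(r/\lambda)$ is allowed. Attaining it is much more restrictive, because it determines the frequency of every block.

**Theorem 3.3.1.** *For MBGS and PGS, $R(\sigma,r)=\lambda$ if and only if $\sigma$ is $p_*$-typical.*

**Proof.** *The sufficiency.* Let $A\in\mathcal H_r$ have order $n$, and assume $\mathbf 1^TB\le r\mathbf 1^T$. Apply Lemma 2.2.1 with $\phi(\tau)=\|\mathcal L_\tau\|_1+\lambda^K$. By Jensen's inequality and Lemma 3.2.1,

$$K\ln R(\sigma,A)\le\ln\big((nC+1)\lambda^K\big).$$

Letting $K\to\infty$ gives $R(\sigma,r)\le\lambda$, and equality follows from (9).

*The necessity.* Let $m\ge0$, and let $S\subset\{0,\dots,m\}$ contain $0$ and $m$. For $|\varepsilon|\le\frac12$, put

$$\chi_j(w)=\prod_{l\in S}w_{j+l},\qquad\nu(w)=2^{-|w|}\prod_{j=1}^{|w|-m}\big(1+\varepsilon\chi_j(w)\big).$$

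This is a weight, because $\chi_j$ changes sign with $w_{j+m}$. Let $|\tau|=K$. Jensen's inequality, (6), and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ give

$$\ln Z_\nu(\tau)\ge K\ln\lambda+\varepsilon\,\mathbb E\sum_j\chi_j(W_\tau)-2K\varepsilon^2-2\ln(2K+2).\tag{15}$$

Group the terms of the sum according to the piece of $W_\tau$ that contains position $j$. All pieces are nonempty. So, for $i\le K-m$, the terms belonging to piece $i$ involve only pieces $i,\dots,i+m$. Their expected sum is $F_S(\tau_i,\dots,\tau_{i+m})$, with a function $F_S$ that does not depend on $i$ or $K$. The last $m$ pieces contribute at most $2m$ in absolute value. For fixed $K>m$,

$$\mu_{k,K}\Big(\sum_{i=1}^{K-m}F_S(\tau_i,\dots,\tau_{i+m})\Big)=(K-m)\,\mu_{k,m+1}(F_S)+o(1)\qquad(k\to\infty).$$

Insert (15) in Lemma 3.1.1, divide by $K$ and let $K\to\infty$. This yields

$$\ln R(\sigma,r)\ge\ln\lambda+\limsup_{k\to\infty}\varepsilon\,\mu_{k,m+1}(F_S)-2\varepsilon^2.$$

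Taking small $\varepsilon$ of both signs, we see that $R(\sigma,r)=\lambda$ implies

$$\lim_{k\to\infty}\mu_{k,m+1}(F_S)=0\qquad\text{for all }m\text{ and }S.\tag{16}$$

We claim that

$$F_S(s_0,\dots,s_m)=\kappa_S\prod_{l\in S}s_l+f_S(s_0,\dots,s_{m-1}),\qquad\kappa_S\ne0,\tag{17}$$

for some function $f_S$, with $f_S=0$ when $m=0$. The first letter of $Y$ has mean $a=-b/(2-b)$, and its last letter has mean $t+(1-t)a=a(1-r)$. For $m=0$, (17) holds with

$$\kappa_S=a+\frac t{1-t}=\frac{a(1-r)}{1-t}.$$

Let $m\ge1$, and let position $j$ lie in piece $i$. Position $j+m$ lies in piece $i+m$ exactly when $j$ is the last position of piece $i$ and the $m-1$ intermediate pieces have length one. It is then the first position of piece $i+m$. By independence, this case contributes the first term of (17), with

$$\kappa_S=(1-r)(1-t)^{m-1}a^{|S|}.$$

The other cases do not involve piece $i+m$. This proves the claim.

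Finally, let $R(\sigma,r)=\lambda$, and let $\sigma'$ be a $p_*$-typical schedule. By the sufficiency, both satisfy (16). Suppose that their blocks of length $m$ have the same limiting frequencies, which is trivially true for $m=0$. By (16) and (17), the means of $\prod_{l\in S}s_l$ for the two schedules converge to the same limit whenever $0,m\in S$. For the other subsets $S$ of $\{0,\dots,m\}$, the product depends on at most $m$ consecutive letters, so the induction hypothesis gives the same conclusion. These products span all functions on $\{\pm\}^{m+1}$. Hence the blocks of length $m+1$ also have the same limiting frequencies, and by induction $\sigma$ is $p_*$-typical. $\square$

**Corollary 3.3.1.** *For each of MBGS and PGS, no schedule attains the optimal factor $\lambda$ for two different values of $r$. Moreover, $\ln(r/\lambda)<\operatorname{ent}(p_*)$, and the infimum in (14) is not attained when $\ln(r/\lambda)\le\eta<\operatorname{ent}(p_*)$.*

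**Proof.** The number $p_*$ is strictly decreasing in $r$, which gives the first assertion. Since $\lambda/r=1-bp_*$ and $p_*<\frac12$, we have

$$\ln(r/\lambda)\le-\ln(1-p_*)<\operatorname{ent}(p_*).$$

In the stated interval the infimum equals $\lambda$, whereas every schedule with factor $\lambda$ has entropy $\operatorname{ent}(p_*)$. $\square$

## 4 Examples

The following examples are evaluated from closed formulas and from published data.

**Example 4.1.** Let

$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad0<\rho<r.$$

For MBGS, formula (5) gives

$$\mathcal L_-\mathcal L_+=\begin{pmatrix}\rho^2/4&3\rho^3/4\\0&\rho^2\end{pmatrix}.$$

So the two-step method has exactly the Jacobi factor $\rho$ per sweep, already for $n=2$.

For PGS we have $\mathcal L_+=\rho\,(1,\rho)^Te_2^T$ and $\mathcal L_-=\rho\,(\rho,1)^Te_1^T$. In a product, every sweep contributes a factor $\rho$, and every repetition of a direction contributes one more. Thus a $(1-\delta)$-typical schedule has $R(\sigma,A)=\rho^{1+\delta}$.

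If $0<\delta\le r/(1+r)$, we can choose $\gamma\ge1$ with $r^\gamma=\delta/(1-\delta)$. Since $g=r$ and $h(\sigma)=\operatorname{ent}(\delta)$, the upper bound in (9) then equals $r^{1+\delta}$. Letting $\rho\to r$, we obtain $R(\sigma,r)=r^{1+\delta}$. Hence the upper bound in (9) is attained for PGS at these entropies.

**Example 4.2.** The first three columns of Table 1 are taken from [6, Table 1], for the two-step MBGS method with $\Omega=D$. The other columns give, for MBGS and $r=\rho(B)$, the worst factor of the two-step method per two sweeps, the corresponding factor of an optimal schedule, and the entropy at which (14) stops decreasing.

**Table 1:** Reported spectral radii and worst-case factors

| Matrix in [6] | $\rho(B)$ | $\rho(\mathcal L_-\mathcal L_+)$ | $r^2$ | $\lambda^2$ | $\ln(r/\lambda)$ |
|---|---|---|---|---|---|
| $A(0,1,1)$ | 0.4255 | 0.1262 | 0.1811 | 0.1275 | 0.1752 |
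| $A(1,1,-1)$ | 0.6951 | 0.3961 | 0.4832 | 0.3981 | 0.0968 |
| $A(0,0,1)$ | 0.7296 | 0.4480 | 0.5323 | 0.4479 | 0.0863 |
| $A(1,0,0)$ | 0.7959 | 0.5555 | 0.6335 | 0.5553 | 0.0658 |

On these four matrices, the reported spectral radius is close to $\lambda^2$. By Theorem 3.1.1, no schedule of entropy zero keeps this advantage over the Jacobi method on the whole class $\mathcal H_r$. By Theorem 3.2.1, the last column is the least entropy with which the guarantee $\lambda^2$ can be approached.

## 5 Concluding remarks

For MBGS with $\Omega=D$ and for PGS, a prescribed schedule improves on the Jacobi method uniformly over $\mathcal H_r$ exactly when its entropy is positive. We have also found the best factor for each entropy and all the optimal schedules. Lemma 2.1.1 holds with $b=1$ for the Gauss-Seidel method for linear systems as well, so the PGS results carry over to it.

The results concern asymptotic factors and matrices of unbounded order. The test matrices of Lemma 3.1.1 are nonsymmetric, and the lists of Lemma 3.2.2 are obtained by a probabilistic argument. We have not treated schedules adapted to the matrix, orderings other than forward and backward, or parameters outside the range (2).
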